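# Filtering with an Unknown Crowd: the price of not knowing the error rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal strategies for crowd filtering are computed from error rates that are assumed known and common to all items. We remove both assumptions. Each of $N$ items has its own unknown error rate in $(0,1/2]$, answers are independent, and there are no gold labels. Fix an error threshold $\tau$ and a confidence level, and let $N$ be large. Given only the selectivity, up to $(\ln N/N)^{1/3}$, our algorithm meets the threshold and exceeds the cost of the optimal informed strategy by $O(BN^{2/3}\log^{1/3}N+B\log\log (B+2))$ questions. Here $B-1$ is the informed cost per item at threshold $\tau/2$, assumed finite. We prove that the first term is optimal in the worst case, including its logarithm and its dependence on $B$. If the selectivity is unknown too, the same bound holds with informed costs taken over strategies that treat the two labels symmetrically. The algorithm asks many questions about a few items, and any fixed cap per item forces a worst-case overhead linear in $N$. We also show that estimating the average error rate of such a crowd within $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ questions in the worst case.

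**Keywords and phrases** CrowdSourcing, filtering, sequential testing, empirical Bayes, lower bounds.

## 1 Introduction

### Filtering Items of Unequal Difficulty

A database system that delegates a selection to the crowd must decide how many workers to consult about each item. Suppose we wish to select the photographs of a collection that were taken in Greece. Half of them were, and we want 90% of our decisions to be correct. A natural strategy stops when one answer leads the other by two votes. If workers err with probability $0.25$ on every photograph, this strategy is right with probability exactly $0.9$.

Now consider a second collection. In each class, a fraction $25/64$ of the photographs have error rate $0.1$, and the others offer no clue, so workers guess. Three answers about a random photograph have exactly the same distribution in the two collections. Yet the accuracy of our strategy drops to about 69%. Measuring accuracy without gold labels therefore requires questions that the filter itself would not ask. How many?

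### The Informed Optimum

In the CrowdScreen model of Parameswaran et al. [13], the selectivity and two error rates are given, and one minimizes the expected number of questions under a bound on the average error. Groz, Levin, Meilijson and Milo [8] made this optimization scale to large budgets. They left open how to adapt strategies to error rates estimated online. They also found that strategies designed for accuracy $0.9$ achieved between $0.79$ and $0.9$ on a real crowd, and attributed the gap to items of unequal difficulty.

We address the two issues together. Our benchmark is the best strategy, with no bound on its budget, designed by someone who knows the whole distribution of labels and error rates in the database. *Our goal is to determine how many more questions are needed without this knowledge.*

### Contributions

Section 2 states the results. For a fixed threshold and an approximately known selectivity, the worst-case overhead has order $BN^{2/3}\log^{1/3}N$, up to an additive $B\log\log(B+2)$. The unit $B$ is essentially the informed cost of one item at half the error threshold. The constants do not depend on the noise level, and the error rates need not follow a parametric law or stay away from $1/2$.

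Section 3 shows that optimal strategies can be evaluated from a few one-dimensional statistics, however large their grids. Its main step is that an optimal strategy stops quickly on pure guesses, even if it was not designed to expect any. Section 4 estimates these statistics with a randomized audit and derives the algorithm. Section 5 proves the lower bounds. Three technical proofs are deferred to Appendix A.

## 2 Preliminaries

### 2.1 Definitions

An *item* is a pair $(V,\delta)$ with label $V\in\{-1,+1\}$ and bias $\delta\in(-1,1)$, where $V\delta\ge0$. Each question about it returns an independent answer in $\{-1,+1\}$ with mean $\delta$. Its error rate is thus $(1-|\delta|)/2$.

A *profile* $G$ is a probability distribution on items, and its *selectivity* is $s(G)=\Pr_G(V=1)$. The CrowdScreen model corresponds to profiles with one atom for each label. A *database* $D$ is an arbitrary list of $N$ items. We also write $D$ for its empirical profile.

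A *strategy* is a possibly randomized rule that reads answers $X_1,X_2,\dots$ about one item, stops after $T$ of them, and returns $\hat V=1$ (`Pass`) or $\hat V=-1$ (`Fail`). Its *state* after $n$ answers is $(n,S_n)$, where $S_n=X_1+\dots+X_n$. It has *budget* $m$ if $T\le m$. We write $\Pr_\delta$ and $\mathbb E_\delta$ when the bias is $\delta$, and define

$$\mathrm{Cost}_G(\sigma)=\mathbb E_G T,\qquad \mathrm{Err}_G(\sigma)=\Pr\nolimits_G(\hat V\ne V),$$

$$\mathrm{OPT}(G,\tau)=\inf\{\mathrm{Cost}_G(\sigma):\mathrm{Err}_G(\sigma)\le\tau\},\qquad B(G)=1+\mathrm{OPT}(G,\tau/2).$$

### The Problem Definition

A filtering algorithm may question the items in any adaptive order, and must label them all. It has *overhead $R$ on $D$ with confidence $1-\beta$* if, with probability at least $1-\beta$, both of the following hold:

1. it mislabels at most $\tau N$ items;
2. it asks at most $N\cdot\mathrm{OPT}(D,\tau)+R$ questions.

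Throughout, $\tau\in(0,1/2)$ and $\beta\in(0,1)$ are fixed. The positive constants $c,C,N_0$, and those hidden by asymptotic notation, depend at most on $\tau$ and $\beta$. They may change between occurrences. We put

$$\varepsilon_N=(\ln N/N)^{1/3},\qquad\text{so that}\qquad N\varepsilon_N=N^{2/3}\ln^{1/3}N.$$

### 2.2 Main Results

▶ **Theorem 1.** *There is an algorithm, with inputs $\tau,\beta,N$ and a number $\hat s$, that has overhead*
$$C\,B\,\bigl(N\varepsilon_N+\ln\ln(B+2)\bigr)$$
*with confidence $1-\beta$ on every database $D$ such that $N\ge N_0$, $B=B(D)<\infty$ and $|\hat s-s(D)|\le\varepsilon_N$. On the same event, its running time is polynomial in $N$ and $B$.*

▶ **Theorem 2.** *There are constants $C_1,c,N_0$ with the following properties. For $b\ge1$, call a database $b$-admissible if $|s(D)-1/2|\le\varepsilon_N$ and $B(D)\le C_1b$.*

*(a) For all $b\ge1$ and $N\ge N_0$, no algorithm has overhead $c\,bN\varepsilon_N$ with confidence $0.9$ on all $b$-admissible databases.*

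*(b) For every integer $M$ there is $c_M>0$ such that, for all large $N$, no algorithm limited to $M$ questions per item has overhead $c_MN$ with confidence $0.9$ on all $1$-admissible databases.*

The logarithm comes from the following estimation problem.

▶ **Theorem 3.** *Suppose items can be drawn independently from an unknown profile $G$. In the worst case over $G$, estimating the average error rate $\mathbb E_G(1-|\delta|)/2$ within $\varepsilon$, with probability $0.9$, takes $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ questions as $\varepsilon\to0$.*

▶ **Remark.** The input $\hat s$ cannot simply be dropped. Two databases with $\delta=0$ throughout, one all positive and one all negative, are indistinguishable, and both have $\mathrm{OPT}=0$. Corollary 10 gives two ways to do without it.

## 3 Optimal Strategies for Arbitrary Profiles

We use an integer *scale* $\Lambda\ge1$, a precision $\varepsilon=2^{-\ell}$ with $\ell\ge1$ an integer, and the budget $m=\ell\Lambda$.

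### 3.1 Bayes Strategies

For $0\le\lambda\le\Lambda$, let $L_m(G,\lambda)$ be the minimum of $\mathrm{Cost}_G+\lambda\,\mathrm{Err}_G$ over strategies with budget $m$. Let $L_\infty(G,\lambda)$ be the infimum over all strategies, and let $\pi(n,x)$ be the posterior probability of $V=1$ in state $(n,x)$. Backward induction gives $L_m(G,\lambda)=U(0,0)$, where

$$U(n,x)=\min\bigl\{\lambda(1-\pi),\ \lambda\pi,\ 1+\mathbb E[U(n+1,S_{n+1})\mid S_n=x]\bigr\},\tag{1}$$

and the third option is absent when $n=m$. The *Bayes strategy* $\sigma_{G,\lambda}$ plays the first optimal option, in the order `Pass`, `Fail`, continue.

A strategy is *monotone* if, for each $n$, its `Pass` states are closed upward in $x$ and its `Fail` states are closed downward. This is a relative of the ladder shape of [8, 13]. Part (a) of the next lemma is classical [3].

▶ **Lemma 4.** *Let $0\le\lambda\le\Lambda$.*

*(a) The strategy $\sigma_{G,\lambda}$ is monotone, and $\Pr_G(T\ge k\Lambda)\le2^{-k}$ for every integer $k\ge0$.*

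*(b) $L_\infty(G,\lambda)\le L_m(G,\lambda)\le L_\infty(G,\lambda)+\Lambda\varepsilon$. In particular, $L_m(G,\lambda)-\lambda\tau\le\mathrm{OPT}(G,\tau)+\Lambda\varepsilon$.*

*(c) If $L_m(G,\Lambda)\le\tau'\Lambda$, then some mixture $\sigma$ of at most two Bayes strategies and some $\lambda\in[0,\Lambda]$ satisfy*
$$\mathrm{Err}_G(\sigma)\le\tau',\qquad \mathrm{Cost}_G(\sigma)\le L_m(G,\lambda)-\lambda\tau'+\Lambda\varepsilon.$$

**Proof.** (a) Under the posterior at $(n,x)$, let $r=\min(\pi,1-\pi)$, $\bar\delta=\mathbb E\delta$ and $v=\mathrm{Cov}(\delta,1_{V=1})$. Since $V\delta\ge0$,

$$v=(1-\pi)\,\mathbb E[|\delta|1_{V=1}]+\pi\,\mathbb E[|\delta|1_{V=-1}]\ \ge\ r\,\mathbb E|\delta|.\tag{2}$$

Bayes' rule gives

$$\pi(n+1,x+1)-\pi(n+1,x-1)=\frac{v}{1+\bar\delta}+\frac{v}{1-\bar\delta}\ge2v.\tag{3}$$

So $\pi$ is nondecreasing in $x$. As $\pi$ is a martingale, $u=U-\lambda(1-\pi)$ satisfies
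$$u=\min\{0,\ \lambda(2\pi-1),\ 1+\mathbb E\,u(n+1,\cdot)\}.$$
The successors of $x$ are at most $x+1$, and those of $x+2$ are at least $x+1$. By backward induction, $u$ is nondecreasing in $x$. The `Pass` set $\{u=0\}$ is therefore closed upward. The argument for `Fail` is symmetric.

From any state, the expected number of remaining questions is at most $U\le\Lambda r\le\Lambda/2$. Markov's inequality, applied to successive blocks of $\Lambda$ questions, gives the tail bound.

(b) Take a Bayes strategy with budget $m'>m$ and stop it at $m$. By (a), this loses at most $\Lambda2^{-\ell}$. Moreover $L_{m'}\to L_\infty$, because any strategy of finite cost can be truncated with vanishing loss.

(c) Consider the multipliers $0,\Lambda\varepsilon,2\Lambda\varepsilon,\dots,\Lambda$. Let $\lambda$ be the first whose Bayes strategy has error at most $\tau'$, which exists by hypothesis. If $\lambda=0$, this strategy has cost zero. Otherwise, mix it with its predecessor to obtain error exactly $\tau'$. Both strategies satisfy $\mathrm{Cost}+\lambda\,\mathrm{Err}\le L_m(G,\lambda)+\Lambda\varepsilon$. ◀

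### 3.2 Behavior on Pure Guesses

Lemma 4 bounds $T$ under the profile for which the strategy was designed. We need a similar bound when $\delta=0$, although $G$ may have no mass near zero.

▶ **Proposition 5.** *Let $C_0=10^4+2$. Every Bayes strategy with $\lambda\le\Lambda$ satisfies $\Pr_0(T>kC_0\Lambda)\le2^{-k}$ for every integer $k\ge0$.*

**Proof.** Fix $n<m$, and call $(n,x)$ *calm* if $v(n,x)\le\Lambda^{-1/2}$. Summing (3) over $x$ gives $\sum_xv(n,x)\le1/2$. Hence at most $\sqrt\Lambda/2$ states at time $n$ are not calm.

Run the strategy from a calm state, under its posterior. By the inequalities of Markov and Kolmogorov, each of the following fails with probability at most $1/4$:

- at most $4\Lambda r\le2\Lambda$ further questions are asked;
- $|\delta|\le4\,\mathbb E|\delta|$;
- $|S_{n+j}-x-j\delta|\le3\sqrt\Lambda$ for all $j\le2\Lambda$.

When all three hold, (2) bounds the displacement at stopping by $16\Lambda v+3\sqrt\Lambda\le19\sqrt\Lambda$. So every calm state has a terminating state in its *box* $[n,n+2\Lambda]\times[x-19\sqrt\Lambda,\,x+19\sqrt\Lambda]$.

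Let $x^+$ be the lowest state at time $n$ whose box contains a `Pass` state, or $+\infty$ if there is none. Let $x^-$ be the highest whose box contains a `Fail` state, or $-\infty$. No state with $x^-<x<x^+$ is calm. States at time $n$ are two apart, so at most $25\sqrt\Lambda$ of them satisfy

$$x^--22\sqrt\Lambda<x<x^++22\sqrt\Lambda.\tag{4}$$

Now start a fair walk from any state at time $n-10^4\Lambda$. Its position at time $n$ has atoms of size at most $1/(100\sqrt\Lambda)$, so (4) holds with probability at most $1/4$. The walk strays by more than $3\sqrt\Lambda$ during the next $2\Lambda$ steps with probability at most $1/4$. If neither happens, then at some time it lies at or above a `Pass` state, or at or below a `Fail` state. By monotonicity it has stopped. Each block of $C_0\Lambda$ steps thus ends the run with conditional probability at least $1/2$. For $n\ge m$ this is immediate. ◀

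### 3.3 Evaluating Strategies from Vote Counts

Let $Y$ be the number of positive answers among $m$, and let $\nu_G$ be its law under $G$. For $f:\{0,\dots,m\}\to\mathbb R$, the function $a_f(\delta)=\mathbb E_\delta f(Y)$ is a polynomial. Put $h=1/(300\sqrt\Lambda)$. Let $\mathcal F$ be the polytope of nondecreasing functions $f$ with values in $[-1,1]$ such that, for every $k$, the coefficient of $\delta^k$ in $a_f$ has absolute value at most $15(2h)^{-k}$.

▶ **Lemma 6.** *For a Bayes strategy with $\lambda\le\Lambda$, the function $f(y)=\mathbb E[\hat V\mid Y=y]$ belongs to $\mathcal F$. For each $t$, the function $f_t(y)=\Pr(T>t\mid Y=y)$ is an average of indicators of intervals.*

**Proof.** Given $Y=y$, the answer sequence is uniform, whatever $\delta$ is. Generate it by ordering the $m$ positions at random and making the first $y$ positive. For a fixed order, all partial sums are nondecreasing in $y$. By monotonicity, the values of $y$ that lead to `Pass` by time $t$ are closed upward, and those that lead to `Fail` by time $t$ are closed downward. This proves the claim on $f_t$, and shows that $f$ is nondecreasing.

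For complex $z$ we have $a_f(z)=\mathbb E_0[\hat V\prod_{i\le T}(1+zX_i)]$. Under $\Pr_0$, the process $(1+|z|^2)^{-n}\prod_{i\le n}|1+zX_i|^2$ is a martingale. Split the values of $T$ into blocks of length $C_0\Lambda$, and apply Cauchy–Schwarz and Proposition 5. For $|z|\le2h$ we have $|z|^2C_0\Lambda\le1/2$, so
$$|a_f(z)|\le\sum_{k\ge0}2^{-k/2}e^{(k+1)/4}<15.$$
Cauchy's estimate bounds the coefficients. ◀

Define $g_f(\delta)=a_f(\delta)-a_f(0)$ and $\eta_G(f)=\mathbb E_G[Vg_f(\delta)]$. Under *any* profile $G$, the strategy of Lemma 6 has

$$\mathrm{Cost}_G=\sum_{t<m}\nu_G(f_t),\qquad \mathrm{Err}_G=\tfrac12-\bigl(s(G)-\tfrac12\bigr)a_f(0)-\tfrac12\eta_G(f).\tag{5}$$

For $f\in\mathcal F$, the coefficient bounds (when $|\delta|\le h$) and the bound $|g_f|\le2$ (otherwise) give

$$|g_f(\delta)|\le C\omega(\delta),\qquad\text{where }\omega(\delta)=\min(1,|\delta|\sqrt\Lambda).\tag{6}$$

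The labels that are expensive to discover are therefore those with little weight in $\eta_G$.

## 4 Learning the Strategy

### 4.1 Auditing One Item

Algorithm 1 returns an integer $W$ that substitutes for the label. It doubles its sample size at each level. When the answers show little bias, it either abandons the item or raises its weight to compensate for the chance of abandoning.

**Algorithm 1:** `Audit`$(\Lambda,\varepsilon)$

```
1  κ ← 4√ℓ;  jmax ← least integer with 2^jmax ≥ 4κ²/ε²;  w ← 1
2  for j = 0, ..., jmax
3      S ← sum of n_j = 2^j Λ fresh answers
4      if |S| ≥ κ√n_j then return w·sign(S)          (decisive level)
5      if |S| < 4√n_j then                           (quiet level)
6          with probability w/2^j set w ← 2^j, otherwise return 0
7  return 0
```

▶ **Lemma 7.** *On every item, `Audit` asks $O(\Lambda\ell)$ questions in expectation, and*
$$\mathbb E|W|\le1,\qquad \omega(\delta)^2\,\mathbb EW^2\le C,\qquad \omega(\delta)\,|\mathbb EW-V|\le C\varepsilon.$$

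**Proof.** Draw the sums of all levels in advance. Let $q_j$ be the last quiet level before $j$, or $0$ if there is none. If no earlier level is decisive, level $j$ is reached with conditional probability $2^{-q_j}$, and the weight is then $2^{q_j}$. Given the sums, the mean of $W$ is therefore the sign at the first decisive level, or zero if there is none. The mean of $|W|$ is at most $1$, and that of $W^2$ is at most $1+\sum_j2^j1_{j\text{ quiet}}$.

Put $\mu_j=|\delta|\sqrt{n_j}$. By Hoeffding's inequality, level $j$ is quiet with probability at most $e^{-(\mu_j-4)_+^2/2}$. For $\delta\neq0$ we have $2^j=\mu_j^2/(\delta^2\Lambda)$, and the $\mu_j$ grow geometrically. Hence $\mathbb EW^2\le1+C/(\delta^2\Lambda)$.

Some level is decisive with the wrong sign with probability at most $(j_{\max}+1)e^{-\kappa^2/2}\le C\varepsilon$. If $\omega(\delta)\ge\varepsilon$, then $\mu_{j_{\max}}\ge2\kappa$, so the last level fails to be decisive with probability at most $e^{-\kappa^2/2}$. If $\omega(\delta)<\varepsilon$, the bias bound is trivial.

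For the cost, let $p_j$ be the probability that level $j$ is neither quiet nor decisive. When level $j$ is reached, all levels strictly between $q_j$ and $j$ are of this kind. The expected number of questions is thus at most

$$2\Lambda\sum_{j=0}^{j_{\max}}\ \sum_{i=0}^{j}\ \prod_{k=j-i}^{j-1}(2p_k).$$

Chebyshev's inequality gives $2p_k\le1/4$ unless $1<\mu_k<\kappa+3$. The exceptional levels form a block of $u$ consecutive levels, with $2^u\le2(\kappa+3)^2$. Products that avoid this block contribute $O(j_{\max})$ to the double sum. Those that meet it contribute $O(\sum_{i=1}^u(u-i+1)2^i)=O(2^u)$. Both quantities are $O(\ell)$. ◀

**Proof of the upper bound in Theorem 3.** Audit an item with $\Lambda=1$. Then collect $|W|$ fresh answers and multiply their sum by $\mathrm{sign}(W)$. The result has mean $\delta\,\mathbb EW=|\delta|+O(\varepsilon)$, and second moment at most $\delta^2\mathbb EW^2+\mathbb E|W|=O(1)$. Average over $O(\varepsilon^{-2})$ items and rescale $\varepsilon$. By Markov's inequality, we can abort after $O(\varepsilon^{-2}\ell)$ questions with small loss of confidence. ◀

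### 4.2 Fitting a Profile

Drawing items of $D$ uniformly with replacement gives independent samples from $G=D$. The procedure `Fit`$(\Lambda,\varepsilon)$ has three steps, with $n=\varepsilon^{-2}$.

1. Draw $n$ items and ask $m$ questions about each. Let $\hat\nu$ be the empirical law of $Y$.
2. Draw $n$ more items and audit them, obtaining $W_1,\dots,W_n$. For item $i$, collect $|W_i|$ fresh blocks of $m$ answers, with counts $Y_{ik}$. Set
$$\hat\eta(f)=\frac1n\sum_{i=1}^n\mathrm{sign}(W_i)\sum_{k=1}^{|W_i|}\bigl(f(Y_{ik})-a_f(0)\bigr).$$
3. Among the profiles $G'$ with $|s(G')-\hat s|\le\varepsilon$ whose biases are multiples of $\varepsilon^2/m$, return a profile $\hat G$ minimizing
$$\mathrm{dist}(G')=\max_{f\in\mathcal F}|\eta_{G'}(f)-\hat\eta(f)|+\max_{I\text{ interval}}\frac{|\nu_{G'}(I)-\hat\nu(I)|}{(\hat\nu(I)+\varepsilon)^{1/4}}.$$

By Lemma 7, `Fit` asks $O(\Lambda\ell\varepsilon^{-2})$ questions in expectation. After dualizing the maximum over $\mathcal F$, step 3 is a linear program of size polynomial in $\Lambda$ and $1/\varepsilon$. Rounding its denominators within a factor of two affects only the constants below.

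▶ **Lemma 8.** $\mathbb E\,\mathrm{dist}(G)\le C\varepsilon$.

The proof is in Appendix A.

▶ **Proposition 9.** *For each $\beta'>0$ there is a constant $K$, depending only on $\beta'$, with the following property. Suppose $|\hat s-s(G)|\le\varepsilon$. With probability at least $1-\beta'$, every Bayes strategy $\sigma$ for $G$ or for $\hat G$, with any $\lambda\le\Lambda$, satisfies*
$$|\mathrm{Err}_G(\sigma)-\mathrm{Err}_{\hat G}(\sigma)|\le K\varepsilon,\qquad|\mathrm{Cost}_G(\sigma)-\mathrm{Cost}_{\hat G}(\sigma)|\le K\Lambda\varepsilon.$$
*On this event, $|L_m(G,\lambda)-L_m(\hat G,\lambda)|\le2K\Lambda\varepsilon$ for all $\lambda\le\Lambda$.*

**Proof.** Round the biases of $G$ toward zero. This preserves the selectivity and changes each item's law of $Y$ by at most $\varepsilon^2$ in total variation. Hence $\mathrm{dist}(\hat G)\le\mathrm{dist}(G)+3\varepsilon$. By Lemma 8 and Markov's inequality, there is $K_0$ such that $\mathrm{dist}(G)+\mathrm{dist}(\hat G)\le K_0\varepsilon$ with probability at least $1-\beta'$. The error bound follows from (5) and Lemma 6.

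Since $f_t$ is an average of interval indicators, Jensen's inequality gives, for $G'\in\{G,\hat G\}$,
$$|\nu_{G'}(f_t)-\hat\nu(f_t)|\le\mathrm{dist}(G')\,(\hat\nu(f_t)+\varepsilon)^{1/4}.$$
Apply this to the profile for which $\sigma$ is Bayes. By Lemma 4(a), $\hat\nu(f_t)\le2^{-\lfloor t/\Lambda\rfloor}+2K_0\varepsilon$. Also $\varepsilon\le2^{-\lfloor t/\Lambda\rfloor}$ for $t<m$. By (5), the two costs differ by at most
$$K_0\varepsilon\,(2K_0+2)^{1/4}\sum_{t<m}2^{-\lfloor t/\Lambda\rfloor/4}\le K\Lambda\varepsilon.$$
For the last claim, evaluate each profile's Bayes strategy under the other profile. ◀

### 4.3 The Filtering Algorithm

Let $\varepsilon_0$ be a power of $1/2$ with $(2K'+1)\varepsilon_0\le\tau/8$, where $K'$ is the constant of Proposition 9 for $\beta'=0.1$. Let $K$ be the constant for $\beta'=\beta/4$. Let $\varepsilon$ be the power of $1/2$ in $[\varepsilon_N,2\varepsilon_N)$. Each call to `Fit` uses the budget $m$ that belongs to its own precision.

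**Algorithm 2:** `AuditedFilter`$(\tau,\beta,N,\hat s)$

```
1  for k = 0, 1, 2, ...
2      Λ ← 4^k
3      run Fit(Λ, ε0) independently ⌈C ln((k+2)/β)⌉ times
4      if most runs give L_m(Ĝ, Λ) ≤ (3τ/4)Λ then leave the loop
5  Ĝ ← Fit(Λ, ε);  τ' ← τ − (K+1)ε
6  σ ← mixture of Lemma 4(c) for Ĝ and τ'  (Pass at once if the lemma does not apply)
7  run σ independently on every item, with fresh answers
```

**Proof of Theorem 1.** Let $G=D$. By Proposition 9 and Lemma 4(b), each run in line 3 estimates $L_\infty(G,\Lambda)/\Lambda$ within $\tau/8$ with probability at least $0.9$. For $C$ large, Hoeffding's inequality and a union bound show that most runs do so at every scale, except with probability $\beta/4$. We have $L_\infty(G,\Lambda)/\Lambda\le\tau/2+B/\Lambda$, which is at most $5\tau/8$ once $\Lambda\ge8B/\tau$. The loop therefore ends with
$$\Lambda\le32B/\tau,\qquad L_\infty(G,\Lambda)\le(7\tau/8)\Lambda.$$

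Suppose the event of Proposition 9 holds in line 5. For $N$ large,
$$L_m(\hat G,\Lambda)/\Lambda\le7\tau/8+(2K+1)\varepsilon\le\tau',$$
so Lemma 4(c) applies. Then $\mathrm{Err}_G(\sigma)\le\tau-\varepsilon$, and

$$\mathrm{Cost}_G(\sigma)\le L_m(\hat G,\lambda)-\lambda\tau'+O(\Lambda\varepsilon)\le L_m(G,\lambda)-\lambda\tau+O(\Lambda\varepsilon)\le\mathrm{OPT}(G,\tau)+O(\Lambda\varepsilon).$$

The $N$ runs in line 7 are independent, and each asks at most $\ell\Lambda$ questions. By Hoeffding's inequality, they make at most $\tau N$ errors and ask at most $N\,\mathrm{Cost}_G(\sigma)+N\Lambda\varepsilon$ questions, except with probability $2e^{-2N\varepsilon^2/\ell^2}\le\beta/4$.

The runs at scales up to $32B/\tau$ ask $O(B\ln\ln(B+2))$ questions in expectation. At such a scale, line 5 asks $O(B\ell\varepsilon^{-2})=O(BN\varepsilon_N)$. Markov's inequality bounds both amounts, except with probability $\beta/4$. The computation consists of the linear programs and of $O(1/\varepsilon)$ evaluations of (1) for each fitted profile. ◀

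▶ **Corollary 10.** *The input $\hat s$ can be omitted in the following two cases.*

*(a) Theorem 1 holds without $\hat s$ if $\mathrm{OPT}$ and $B$ are defined over symmetric strategies, those unchanged when all answers and the decision are negated.*

*(b) If a number $g>0$ with $|\delta|\ge g$ for all items is known, Theorem 1 holds without $\hat s$, at an additional overhead $O(g^{-2}N\varepsilon_N)$.*

**Proof.** (a) Each time an item is drawn or filtered, multiply its answers and its decision by a fresh random sign. The algorithm then samples from the symmetrized profile, whose selectivity is $1/2$, and the proof above applies to that profile. Its optimum equals the symmetric optimum of $D$, since a random sign makes any strategy symmetric.

(b) Draw $O(\varepsilon_N^{-2})$ items and label each by a majority of $O(g^{-2}\ln N)$ answers. This estimates $s(D)$ within $\varepsilon_N$ with probability at least $1-\beta/2$. Apply Theorem 1 with $\beta/2$. ◀

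## 5 Lower Bounds

We show that the number of questions asked by a good algorithm reveals $\mathrm{OPT}$. We then construct two profiles with different optima that such an algorithm cannot distinguish.

Write $\rho=|\delta|$, and call a profile *balanced* if $V$ is uniform and independent of $\rho$. For $b\ge1$, put $\delta_0=1/(2\sqrt b)$. A *test profile* is a balanced profile in which $\rho=\delta_0$ with probability $1-\tau/2$, and $\rho<\delta_0$ otherwise.

Choose $C_1$ so that a majority of at most $C_1b-1$ answers errs with probability at most $\tau/8$ when $\rho=\delta_0$. On any profile with mass at most $3\tau/4$ outside $\{\rho=\delta_0\}$, this majority has error at most $\tau/2$, so $B\le C_1b$. In this section $\Lambda=\lceil8C_1b/\tau\rceil$, with $\varepsilon=2^{-\ell}$ and $m=\ell\Lambda$ as before. A test profile has $L_\infty(G,\Lambda)\le(5\tau/8)\Lambda$. Lemma 4(c) thus applies with $\tau'=\tau$ whenever $\varepsilon\le3\tau/8$.

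### 5.1 The Cost Reveals the Optimum

Let $T_i$ be the number of questions asked about item $i$. An algorithm with overhead $R$ on $b$-admissible databases may be assumed to ask at most $NC_1b+R$ questions.

▶ **Lemma 11.** *Let $N\ge N_0$ and $\ell=\lceil\log_2N\rceil$. Suppose an algorithm has overhead $R$ with confidence $0.9$ on all $b$-admissible databases. If the items are drawn independently from a test profile $G$, then with probability at least $0.8$,*
$$N\,\mathrm{OPT}(G,\tau)-Cm\sqrt N\ \le\ \sum_i\min(T_i,m)\ \le\ \sum_iT_i\ \le\ N\,\mathrm{OPT}(G,\tau)+R+Cm\sqrt N.$$

The proof is in Appendix A. The lemma also shows that few questions go beyond the $m$-th on any item.

### 5.2 Sensitivity to Difficult Items

▶ **Lemma 12.** *There is $c>0$ with the following property, for all $b$ and $\ell$. Let $G_0,G_1$ be test profiles that differ only on $\{\rho^2m\le1\}$. Put*
$$\Delta=\mathbb E_{G_0}\rho-\mathbb E_{G_1}\rho,\qquad Q=\int\rho^2\,d|G_0-G_1|.$$
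*If $\ell^2bQ+\varepsilon\le c\sqrt b\,\Delta$, then $\mathrm{OPT}(G_1,\tau)-\mathrm{OPT}(G_0,\tau)\ge c\,b^{3/2}\Delta$.*

**Proof.** Given $\rho$, the posterior mean of $V$ is the martingale $M_n=\tanh(S_n\operatorname{artanh}\rho)$. Its increments have conditional variance $\rho^2(1-M_n^2)^2/(1-\rho^2M_n^2)\le\rho^2$. Every strategy therefore satisfies

$$A(\rho):=\mathbb E[V\hat V\mid\rho]\le\mathbb E\bigl[\,|M_T|\bigm|\rho\,\bigr]\le\rho\sqrt{\mathbb E[T\mid\rho]}.\tag{7}$$

It follows that $\mathrm{OPT}(G_1,\tau)\ge4b(1-2\tau)^2$.

By Lemma 4, there is a mixture $\sigma$ of Bayes strategies for $G_1$ with error at most $\tau$ and cost at most $\mathrm{OPT}(G_1,\tau)+2\Lambda\varepsilon$. It decides by majority, because $G_1$ is balanced. The process $|M_n|$ has zero drift except at ties, where it gains $\rho$. Thus, for $\sigma$,

$$A(\rho)=\rho\,\theta(\rho),\qquad \theta(\rho)=\sum_{n<m}\Pr\nolimits_0(S_n=0,\,T>n)\,(1-\rho^2)^{n/2}.$$

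From $1-2\tau\le\mathbb E_{G_1}A\le\delta_0\theta(0)$ we get $\theta(0)\ge2(1-2\tau)\sqrt b$. From (7) we get $\theta(0)\le\sqrt m$. Hence $|A(\rho)-\rho\theta(0)|\le\rho^2m$ when $\rho^2m\le1$. For $c$ small and $x=(1-2\tau)\sqrt b\,\Delta\le1$, this yields
$$\mathrm{Err}_{G_0}(\sigma)\le\tau-\tfrac12\bigl(\theta(0)\Delta-mQ\bigr)\le\tau-x/2.$$

When $\rho^2m\le1$, the $\chi^2$-divergence of the law of $m$ answers given $\rho$ from the fair law is
$$\tfrac12\bigl((1+\rho^2)^m+(1-\rho^2)^m\bigr)-1\le(\rho^2m)^2.$$
So $|\mathbb E[T\mid\rho]-\mathbb E_0T|\le m^2\rho^2$, and the costs of $\sigma$ under $G_0$ and $G_1$ differ by at most $m^2Q$.

Under $G_0$, guess the label with probability $x$ and run $\sigma$ otherwise. The error is at most $\tau$, so
$$\mathrm{OPT}(G_0,\tau)\le(1-x)\,\mathrm{OPT}(G_1,\tau)+2\Lambda\varepsilon+m^2Q.$$
The last two terms are $O(b(\varepsilon+\ell^2bQ))$, and the claim follows for $c$ small. ◀

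### 5.3 Hiding the Difference at Many Scales

Take $\alpha\in(0,1]$, values $\delta_1,\dots,\delta_J$ with $\delta_1<\delta_0$ and $\delta_{j+1}=\delta_j/2$, and $0<\gamma\le\delta_J/2$. Let $G_0$ be the balanced profile in which $\rho$ equals

- $\delta_0$ with probability $1-\alpha$,
- $0$ with probability $\alpha/2$,
- each of $\delta_1,\dots,\delta_J$ with probability $\alpha/(2J)$.

Obtain $G_1$ by moving a fraction $\gamma/\delta_j$ of the mass at $\delta_j$ to $0$, for each $j\ge1$. Then $\Delta=\alpha\gamma/2$ and $Q\le\gamma\delta_1$. Spreading the change over $J$ scales divides the information per question by $J$, even for adaptive algorithms.

▶ **Lemma 13.** *Let $m\ge0$ be any integer. Suppose an algorithm on $N$ independent items always satisfies $\sum_i(T_i-m)_+\le q$. The laws $P_0,P_1$ of its transcript under $G_0,G_1$ satisfy*
$$\mathrm{KL}(P_0\,\|\,P_1)\le C\,\frac{\gamma^2}{J}\,\bigl(N\delta_1^2m^2+q\bigr).$$

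The proof is in Appendix A.

**Proof of Theorem 2(a).** Take
$$\alpha=\frac\tau2,\quad\gamma=\frac{\varepsilon_N}{\sqrt b},\quad\delta_1=\frac{N^{-1/5}}{\sqrt b},\quad J=\Bigl\lfloor\frac{\log_2N}{20}\Bigr\rfloor,\quad\ell=\lceil\log_2N\rceil.$$
Then $\delta_J\ge N^{-1/4}/\sqrt b$, $\sqrt b\,\Delta=\tau\varepsilon_N/4$ and $bQ\le\varepsilon_NN^{-1/5}$. For $N$ large, uniformly in $b$, the construction is valid and Lemma 12 applies. The two optima differ by at least $c'b\varepsilon_N$, for a constant $c'>0$.

Suppose an algorithm has overhead $R=c\,bN\varepsilon_N$ with $c<c'/3$. For $N$ large, the term $Cm\sqrt N$ in Lemma 11 is at most $R$. The event
$$\sum_iT_i\le N\,\mathrm{OPT}(G_0,\tau)+2R\quad\text{and}\quad\sum_i(T_i-m)_+\le3R$$
therefore has probability at least $0.8$ under $G_0$ and at most $0.2$ under $G_1$.

Interrupt the algorithm just before $\sum_i(T_i-m)_+$ would exceed $3R$. The interrupted transcript still determines this event. By Lemma 13, its divergence is at most
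$$C\,\frac{\varepsilon_N^2}{J}\bigl(N^{3/5}\ell^2+cN\varepsilon_N\bigr)=o(1)+O(c).$$
For $c$ small this contradicts Pinsker's inequality. ◀

**Proof of Theorem 2(b).** The functions $x,1,x^2,x^4,\dots,x^{2M}$ are linearly independent on $[0,1]$. So some finitely supported signed measure annihilates all of them except $x$. Its normalized positive and negative parts are two distributions with equal even moments up to $2M$ and different means.

Take $b=1$. Scale these distributions by a small $d>0$, and use them as the law of $\rho$ on the difficult part of two test profiles. Let $G_0$ be the one with the larger mean. Then $\Delta$ is proportional to $d$, and $Q\le d^2$. With $\ell=\lceil2\log_2(1/d)\rceil$, Lemma 12 applies for $d$ small. Fix such a $d$. The optima now differ by a positive amount independent of $N$.

Under a balanced profile, the law of $M$ answers depends only on the even moments of $\rho$ up to $M$. The number of questions asked by a capped algorithm thus has the same law under both profiles. For $R=c_MN$ with $c_M$ small and $N$ large, this contradicts Lemma 11. ◀

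**Proof of the lower bound in Theorem 3.** Let $\varepsilon$ be the target accuracy. Take $b=1$, $\alpha=1$, $\delta_1=1/4$, $\gamma=9\varepsilon$ and $J=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. The two average error rates differ by $\gamma/4>2\varepsilon$, so an estimator distinguishes $G_0$ from $G_1$. If it asks at most $q$ questions, Lemma 13 with $m=0$ and Pinsker's inequality give $q\ge cJ/\varepsilon^2$. ◀

## 6 Conclusion and Related work

We determined the worst-case price of filtering without knowing the error rates, when answers are independent and the selectivity is approximately known. The rate reflects a balance. Measuring accuracy within $\varepsilon$ costs about $B\varepsilon^{-2}\log(1/\varepsilon)$ questions, while a safety margin of $\varepsilon$ costs about $BN\varepsilon$. Our constants are large, and we have not evaluated the algorithm experimentally.

The filtering strategies of [8, 13], and their generalizations in [14], are optimized for a given model. Kalman and Moscovich [9] optimize early stopping of a finite vote, in the worst case or for a supplied distribution of vote counts. Closest to our question are Li et al. [12], who combine sequential tests with empirical Bayes estimation, and Didwania et al. [5], who learn confusion matrices without gold labels and study small error tolerances. In both, error rates depend on the worker and the label, not on the item. Khetan and Oh [10] allow varying difficulty and obtain budgets that are optimal up to constant factors under assumptions on their model. Abraham et al. [1] give stopping rules that adapt to each item's bias. To our knowledge, no earlier work determines the additive overhead over the informed optimum under arbitrary item difficulty.

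Several of our ingredients come from other areas. Comparing with a rule that knows the empirical distribution is Robbins's idea [16]. The exponent $2/3$ is familiar from partial monitoring, where information must be purchased [2]. `Audit` builds on multilevel Monte Carlo [6], randomized truncation [15] and adaptive inner sampling [7]. For the problem of Theorem 3, the standard multilevel analysis gives $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. We remove one logarithm and show that the other is necessary. Lee and Valiant [11] obtain tight adaptive bounds for estimating the fraction of positively biased coins when biases are bounded away from zero, and they also split their lower bound coin by coin. The moment matching in Theorem 2(b) is a standard device for nonsmooth functionals [4].

Our model treats workers as anonymous and excludes items on which most of them are wrong. Exploiting worker identities, and classifying into more than two classes, remain open.

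## Appendix A

### Accuracy of the fitted statistics

**Proof of Lemma 8.** We use a standard bound. For independent pairs $(A_i,Z_i)$ of real random variables,

$$\mathbb E\sup_u\Bigl|\sum_i\bigl(A_i1_{Z_i\ge u}-\mathbb E[A_i1_{Z_i\ge u}]\bigr)\Bigr|\le4\Bigl(\sum_i\mathbb EA_i^2\Bigr)^{1/2}.\tag{8}$$

It follows by symmetrizing, sorting the $Z_i$, and applying Doob's $L^2$ inequality. By taking mixtures, (8) extends, up to a constant, from thresholds to all nondecreasing functions with values in $[-2,2]$.

*The signed statistic.* Let $\delta_i$ be the bias of the $i$-th audited item. Then $\hat\eta(f)-\eta_G(f)$ is the sum of three terms:

$$\frac1n\sum_{i,k}\mathrm{sign}(W_i)\bigl(f(Y_{ik})-a_f(\delta_i)\bigr),\qquad\frac1n\sum_iW_ig_f(\delta_i)-\mathbb E[Wg_f(\delta)],\qquad\mathbb E[(W-V)g_f(\delta)].$$

For the first, condition on all $(\delta_i,W_i)$ and apply (8). Its expected supremum over $\mathcal F$ is at most $Cn^{-1}\mathbb E(\sum_i|W_i|)^{1/2}\le C\varepsilon$. The third is at most $C\varepsilon$ in absolute value, by (6) and Lemma 7.

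Split the second according to whether $|\delta|>h$. The function $g_f$ is nondecreasing, and $\mathbb E[W^21_{|\delta|>h}]\le C$. So (8) bounds the expected supremum of this part by $C\varepsilon$. On $|\delta|\le h$, write $g_f(\delta)=\sum_{k\ge1}c_k(\delta/h)^k$, where $|c_k|\le15\cdot2^{-k}$. By Lemma 7, each variable $W(\delta/h)^k1_{|\delta|\le h}$ has second moment at most $C$. Its empirical mean thus has expected deviation at most $C\varepsilon$. Summing over $k$ with weights $15\cdot2^{-k}$ bounds this part uniformly in $f$.

*The intervals.* Generate the counts as quantiles of independent uniform variables, so that intervals of counts correspond to subintervals of $[0,1]$. For $0\le j\le2\ell$, let $Z_j$ be the largest deviation of the empirical measure over dyadic intervals of length $2^{-j}$. Since $n2^{-j}\ge1$, each such deviation has $L^8$ norm at most $C\varepsilon2^{-j/2}$. Hence $\|Z_j\|_8\le C\varepsilon2^{-3j/8}$, and
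$$Z:=2\varepsilon+2\sum_j2^{j/4}Z_j\quad\text{satisfies}\quad\|Z\|_8\le C\varepsilon.$$

An interval of length $p$ lies between two intervals with endpoints on the grid of step $\varepsilon^2$, whose lengths are within $2\varepsilon^2$ of $p$. Each of these is a disjoint union of at most two dyadic intervals per level. The empirical mass $\hat p$ therefore satisfies $|\hat p-p|\le Z(p+\varepsilon)^{1/4}$. In particular $p\le\hat p+2Z$, so
$$\frac{|\hat p-p|}{(\hat p+\varepsilon)^{1/4}}\le Z\,(1+2Z/\varepsilon).$$
The right side does not depend on the interval, and has mean $O(\varepsilon)$. ◀

### The cost reveals the optimum

**Proof of Lemma 11.** Take $\sigma$ and $\lambda$ from Lemma 4(c), with $\tau'=\tau$. Then

$$\mathrm{OPT}(G,\tau)\le\mathrm{Cost}_G(\sigma)\le L_m(G,\lambda)-\lambda\tau+\Lambda\varepsilon\le\mathrm{OPT}(G,\tau)+2\Lambda\varepsilon,\tag{9}$$

where $\varepsilon\le1/N$.

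*Upper bound.* By Chebyshev's inequality, with probability at least $0.98$ the random database $D$ has the following properties:

- its selectivity is within $\varepsilon_N$ of $1/2$;
- at most $3\tau N/4$ of its items have $\rho\ne\delta_0$;
- the error and cost of $\sigma$ on $D$ are within $C/\sqrt N$ and $Cm/\sqrt N$ of their values on $G$.

Such a database is $b$-admissible. Mixing $\sigma$ with the majority strategy, given weight $O(1/\sqrt N)$, restores error at most $\tau$ on $D$. Thus $\mathrm{OPT}(D,\tau)\le\mathrm{OPT}(G,\tau)+Cm/\sqrt N$. With probability at least $0.88$, the algorithm therefore satisfies the last inequality of the lemma and makes at most $\tau N$ errors.

*Lower bound.* Let $U'$ solve (1) with the terminal condition $U'(m,\cdot)=0$, so that an item asked $m$ times is labeled for free. The tail bound of Lemma 4(a) holds for the corresponding strategy, by the same proof. Hence $U'(0,0)\ge L_m(G,\lambda)-\Lambda\varepsilon$.

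For an item currently in state $(n,x)$, let $\xi_i=n+U'(n,x)$ if $n\le m$, and $\xi_i=m$ otherwise. Items are independent, so each $\xi_i$ is a submartingale along the run of the algorithm, with values in $[0,2m]$. For a nonnegative submartingale, the conditional variance of an increment is at most the expected increment of its square. The martingale part of $\xi_i$ thus has variance at most $4m^2$. These parts are orthogonal, since each question moves only one of them. With probability at least $0.99$, the final values satisfy
$$\sum_i\xi_i\ge NU'(0,0)-Cm\sqrt N.$$

Given the transcript, the labels are independent. Let $\pi_i$ be the final posterior of item $i$. With probability at least $0.99$, the number $F$ of errors is at least $\sum_i\min(\pi_i,1-\pi_i)-C\sqrt N$. Also $\xi_i\le\min(T_i,m)+\lambda\min(\pi_i,1-\pi_i)$. Together with (9), these bounds give
$$\sum_i\min(T_i,m)+\lambda F\ge N\bigl(\mathrm{OPT}(G,\tau)+\lambda\tau\bigr)-Cm\sqrt N.$$
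When $F\le\tau N$, the first inequality of the lemma follows. All the events hold together with probability at least $0.86$. ◀

### Information gathered by an adaptive algorithm

**Proof of Lemma 13.** The density of $G_1$ with respect to $G_0$ is $1+\varphi(\rho)$, where
$$\varphi(\delta_0)=0,\qquad\varphi(\delta_j)=-\frac{\gamma}{\delta_j}\quad(1\le j\le J),\qquad\varphi(0)=\frac\gamma J\sum_{j=1}^J\frac1{\delta_j}.$$
Note that $|\varphi|\le1/2$. The likelihood ratio of the transcript is $\prod_i(1+\phi_i)$, where $\phi_i$ is the posterior mean of $\varphi$ for item $i$ under $G_0$. We have $\mathbb E\phi_i=0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. Hence $\mathrm{KL}(P_0\|P_1)\le\sum_i\mathbb E\phi_i^2$.

Fix an item and drop its index. Given the algorithm's random bits and the answer sequences of all other items, $T$ is a bounded stopping time for this item's answers. Below, $\mathbb E_0$ conditions on $\rho=0$ for this item. Put
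$$r_n=\max\Bigl(\sqrt n,\ \max_{k\le n}|S_k|\Bigr),\qquad r=r_T,\qquad\psi=\min(r,\delta_1r^2).$$

The likelihood ratio of $\rho=\delta_j$ against $\rho=0$ after $n$ answers is
$$\mathcal L_j(n)=(1-\delta_j^2)^{n/2}\cosh(S_n\operatorname{artanh}\delta_j).$$
When $\delta_jr_n\le2$, we have $|\mathcal L_j(n)-1|\le C\delta_j^2r_n^2$. This applies at the first time that $r_n\ge1/\delta_j$, because $r_n$ grows by at most one per step. Changing measure at that time gives

$$\Pr(r\ge1/\delta_j\mid\rho=\delta_j)\le C\Pr\nolimits_0(r\ge1/\delta_j).\tag{10}$$

Let $w$ be the final posterior probability of $\rho=0$, and let $w_j=w\mathcal L_j(T)/J$ be that of $\rho=\delta_j$. Then $\phi=\gamma\sum_{j\ge1}(w/J-w_j)/\delta_j$. For indices with $\delta_jr<1$, use the bound on $\mathcal L_j-1$. For the others, bound the two terms separately. Summing geometric series gives
$$|\phi|\le\frac{C\gamma}{J}\,w\psi+\gamma\sum_{j:\,\delta_jr\ge1}\frac{w_j}{\delta_j}.$$

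For the first term, $\mathbb E[w^2\psi^2]\le\mathbb E[w\psi^2]=(\alpha/2)\,\mathbb E_0\psi^2$. For the second, Cauchy–Schwarz and (10) give
$$\mathbb E\Bigl(\sum_{j:\,\delta_jr\ge1}\frac{w_j}{\delta_j}\Bigr)^2\le\frac{\alpha}{2J}\sum_{j=1}^J\frac{\Pr(r\ge1/\delta_j\mid\rho=\delta_j)}{\delta_j^2}\le\frac{C\alpha}{J}\,\mathbb E_0\bigl[r^21_{r\ge1/\delta_1}\bigr]\le\frac{C\alpha}{J}\,\mathbb E_0\psi^2.$$
Thus $\mathbb E\phi^2\le C\alpha\gamma^2J^{-1}\,\mathbb E_0\psi^2$.

Finally, $r\le r_m+r'$, where $r'$ is defined like $r$ from the answers $m+1,\dots,T$, and is zero if $T\le m$. So $\psi^2\le16\delta_1^2r_m^4+4r'^2$. Doob's inequalities give $\mathbb E_0r_m^4\le Cm^2$ and $\mathbb E_0r'^2\le5\,\mathbb E_0(T-m)_+$. Since $(\alpha/2)\,\mathbb E_0(T-m)_+\le\mathbb E(T-m)_+$, we obtain
$$\mathbb E\phi^2\le C\,\frac{\gamma^2}{J}\bigl(\delta_1^2m^2+\mathbb E(T-m)_+\bigr).$$
Summing over the items proves the lemma. ◀
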